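\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\CAS}{\textsc{Cascade}}
\newcommand{\WS}{\mathit{WS}}
\newcommand{\TR}{\mathit{TR}}
\newcommand{\hgt}{\mathrm{ht}}

\title{Push-Down Networks: Multi-Source Self-Adjustment\\ on Arbitrary Topologies with Spare Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-adjusting network migrates items toward the sources that request them, and pays for both routing and migration. Constant-competitive algorithms are known for a single source on a list or a complete binary tree. This paper considers any number of stationary sources that share an arbitrary network of $n$ servers. The online algorithm has several slots per server, while the offline optimum has one.

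We give a deterministic algorithm that, with ten slots per server, is $O((\log\log n)^2)$-competitive in two settings: on \emph{every} network when each item is requested by only one source, and on every network of polylogarithmic diameter for \emph{arbitrary} requests. In both settings, $O(\log^{\varepsilon}n)$ slots per server suffice for a constant ratio, for any fixed $\varepsilon>0$. To our knowledge, earlier guarantees for general networks were polylogarithmic. On the complete binary tree, ten slots give a constant ratio for arbitrary requests, whereas one slot forces every deterministic algorithm to have ratio $\Omega(\log n)$. The upper bounds rest on a working set bound for many sources, and on a way to store all distance scales in just two layers of slots.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network that can relocate communication endpoints at run time can serve recurring traffic over short routes. Relocations are costly, however, and have to be chosen before the future traffic is known. The central goal of the theory of self-adjusting networks is therefore \emph{dynamic optimality}: an online algorithm whose cost is within a constant factor of the best schedule in hindsight.

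Avin, Mondal and Schmid~\cite{pushdown} reached this goal for one source attached to the root of a complete binary tree. They proved that the working set bound is a lower bound on the optimal cost, and matched it by promoting requested items and pushing stale items down. They regarded the single-source tree as a building block, and asked for designs with more general topologies and communication patterns.

This paper removes the restrictions on the topology and on the number of sources. The network is any connected graph, every server may act as a source, and a request $(s,v)$ costs the distance from server $s$ to the current host of item $v$. We call the items \emph{private} if each of them is requested by only one source. Private items model many single-source workloads that compete for one physical network. With arbitrary requests, the problem is that of file migration under memory constraints, for which polylogarithmic ratios on general networks date from the 1990s~\cite{abf,bartal}.

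Three features of the single-source tree are lost. First, recency no longer determines how close an item should be, because this also depends on the activity of nearby sources. Second, there is no direction ``down'': an item pushed away from one source may be pushed into the working set of another. Third, items that must stay very close to their source and items that tolerate long distances now compete for the same servers. Embedding the network into a random tree restores a hierarchy, but such embeddings have distortion $\Omega(\log n)$ already on expanders.

We show that a little spare room avoids this loss. An algorithm has \emph{capacity} $c$ if it stores at most $c$ items per server. Throughout, the offline optimum $\OPT$ has capacity one.

Our \textbf{\emph{contributions}} start with a lower bound. We maintain a ball around the last source of every item, and let balls grow where they are crowded. The total growth $\WS(\sigma)$ takes over the role of the working set bound. A second quantity, $\TR(\sigma)$, adds up the distances between consecutive sources of each item. Both are defined in Section~\ref{sec:ws}.

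\begin{theorem}\label{thm:ws}
On every network and for every request sequence $\sigma$,
\[
\cost(\OPT(\sigma))\ \ge\ \tfrac12\max\{\WS(\sigma),\TR(\sigma)\}.
\]
\end{theorem}

Our main result is a deterministic algorithm, \CAS, that comes close to this bound.

\begin{theorem}\label{thm:main}
Consider any network with $n$ servers and diameter $\Delta$. Let $b\ge2$ be an integer and let $\lambda=1+\log\log n/\log b$.
\begin{enumerate}
\item[(a)] With capacity $4b+2$, \CAS\ is $O(\lambda^2)$-competitive for private items, and it is $O(\lambda^2+\lambda\log\Delta)$-competitive for arbitrary requests.
\item[(b)] With capacity $O(b\log(2\Delta))$, a deterministic variant is $O(\lambda^2)$-competitive for arbitrary requests.
\end{enumerate}
\end{theorem}

For $b=2$ the capacity is ten. The ratio is then $O((\log\log n)^2)$ for private items on all networks. The same ratio holds for arbitrary requests whenever the diameter is polylogarithmic, as it is for expanders, hypercubes, butterflies and fat-trees. In both settings, taking $b$ to be a small power of $\log n$ gives dynamic optimality with capacity $O(\log^\varepsilon n)$.

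On several standard topologies, the ratio and the capacity can be constant together. Part~(a) below is the multi-source counterpart of the theorem of~\cite{pushdown}.

\begin{theorem}\label{thm:const}
For unit link lengths, there are deterministic $O(1)$-competitive algorithms
\begin{enumerate}
\item[(a)] with capacity ten, for arbitrary requests on the complete binary tree;
\item[(b)] with constant capacity, for private items on all trees, on grids of fixed dimension, and on networks that exclude a fixed minor.
\end{enumerate}
\end{theorem}

Unlike in the single-source tree, deterministic algorithms need some spare capacity.

\begin{theorem}\label{thm:lb}
On the complete binary tree, every deterministic algorithm of capacity one has competitive ratio $\Omega(\log n)$, even for private items.
\end{theorem}

We do not determine whether a constant ratio and a constant capacity can be achieved together on every network.

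\medskip
\noindent\textbf{Paper Organization:} Section~\ref{sec:model} fixes the model, and Section~\ref{sec:ws} proves the working set bound. Section~\ref{sec:alg} develops \CAS. Section~\ref{sec:const} treats trees and other structured networks. Sections~\ref{sec:rel} and~\ref{sec:concl} cover earlier work and open problems. The appendix proves Theorem~\ref{thm:lb} and extends the upper bounds to more expensive migrations.

\section{Model and Preliminaries}\label{sec:model}

A \emph{network} is a connected undirected graph on $n\ge4$ servers, with nonnegative integer link lengths, shortest path distance $d$, and diameter $\Delta\ge1$. A machine with a larger memory can be represented by several servers joined by links of length zero. We write $B(x,r)$ for the set of servers within distance $r$ of $x$, and $B(W,r)=\bigcup_{x\in W}B(x,r)$. The symbol $\log$ denotes the binary logarithm.

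A set $V$ of at most $n$ \emph{items} is initially stored on distinct servers, in the same way for all algorithms. Items cannot be copied. The sequence $\sigma$ consists of requests $(s,v)$, where the \emph{source} $s$ is a server and $v\in V$. An online algorithm serves each request before it reacts to it. It has a global map of the network, and we do not restrict its computation time.

\begin{definition}[Cost]
The \emph{access cost} of a request $(s,v)$ is the distance from $s$ to the host of $v$. Between requests an algorithm may move items, and its \emph{adjustment cost} is the total distance that they travel. Its cost is the sum of all access and adjustment costs.
\end{definition}

\begin{definition}[Capacity and Competitive Ratio]
An algorithm has \emph{capacity} $c$ if every server has $c$ \emph{slots} and the items occupy distinct slots whenever a request is served. Let $\OPT$ be the best offline algorithm of capacity one. An online algorithm is \emph{$\kappa$-competitive} if its cost on every $\sigma$ is at most $\kappa\cdot\cost(\OPT(\sigma))+\kappa_0$, where $\kappa_0$ does not depend on $\sigma$.
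\end{definition}

The distance between two slots is the distance between their servers. To \emph{interchange} two slots is to exchange their contents, which costs at most twice their distance.

For unit link lengths, our costs agree up to a factor of two with the cost of swapping neighboring items, as used in~\cite{pushdown}. A swap moves two items by one hop each. Conversely, fill the unused slots with dummy items. Any rearrangement splits into paths and cycles of slots, each of which is carried out by interchanging consecutive slots. An interchange over distance $\delta$ takes at most $2\delta$ swaps. Our theorems therefore also hold in the swap model.

\section{Many Sources: A Working Set Lower Bound}\label{sec:ws}

With one source, a large rank shows that many items compete for the servers near the root. For many sources, we detect this competition through Hall's condition.

Every item $v$ has a \emph{home} $h_v$ and an integer \emph{radius} $r_v\ge0$. Initially, $h_v$ is the host of $v$ and $r_v=0$.

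\begin{definition}[Crowded Set]
A set $U\subseteq V$ is \emph{crowded} if $|U|>2\,\bigl|\bigcup_{v\in U}B(h_v,r_v)\bigr|$.
\end{definition}

Algorithm~\ref{alg:radii} updates homes and radii, choosing crowded sets by any fixed rule. It does not move any item. We call the processing of one request a \emph{step}.

\begin{algorithm}[ht]
\caption{Updating homes and radii upon request $(s,v)$}\label{alg:radii}
\begin{algorithmic}[1]
\STATE set $h_v\gets s$ and $r_v\gets0$
\WHILE{there is a crowded set $U$}
\STATE set $r_u\gets r_u+1$ for every $u\in U$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The \emph{working set bound} $\WS(\sigma)$ is the total number of unit increments of radii. The \emph{travel} $\TR(\sigma)$ is the total distance by which homes move in line~1.

\begin{proof}[Proof of Theorem~\ref{thm:ws}]
Let $o_u$ be the host of item $u$ under $\OPT$, and consider the potential
\[
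\Psi=\sum_{u\in V}\max\{0,\ d(h_u,o_u)-r_u\}.
\]
It starts at zero and is never negative. Moves of $\OPT$ raise it by at most their cost. Line~1 sets the term of $v$ to $d(s,o_v)$, so it raises $\Psi$ by at most the access cost of $\OPT$.

Now let $U$ be crowded. Since $\OPT$ stores one item per server, fewer than $|U|/2$ items of $U$ lie in their own balls. Distances are integers, so the term of each remaining item of $U$ drops by one in line~3. Thus $|U|$ increments lower $\Psi$ by more than $|U|/2$. It follows that the loop terminates, and that $\WS(\sigma)\le2\cost(\OPT(\sigma))$.

By the triangle inequality, the distance between two consecutive homes of $v$ is at most the sum of $\OPT$'s two access costs and the distance that $\OPT$ moves $v$ in between. For the initial home, the first of these access costs is zero. Summing gives $\TR(\sigma)\le2\cost(\OPT(\sigma))$.
\end{proof}

We record three facts for later use. First, radii never exceed $\Delta$, because an item whose ball is the whole network belongs to no crowded set. Second, the home of a private item moves at most once, so private items have $\TR(\sigma)\le n\Delta$. Third, cut the history of each item into \emph{periods}, starting a new one whenever the item is requested. Within a period the home is fixed and the radius grows from zero. Hence
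\begin{equation}\label{eq:periods}
\text{the final radii of all periods sum to }\WS(\sigma).
\end{equation}

\section{Deterministic Algorithm}\label{sec:alg}

We want to keep every item within a small multiple of its radius from its home, at an adjustment cost comparable to $\WS(\sigma)+\TR(\sigma)$. Hall's theorem gives a suitable placement after each step, but consecutive placements may differ greatly. We first reduce the problem to a single distance scale, and then show how to maintain one scale with few changes.

\subsection{Efficiently Combining the Levels}

Suppose that an item of small radius needs a slot held by an item of large radius. Finding a fresh place for the second item may cost as much as its radius, which the first item cannot pay for. Exchanging the two items is cheap, but repeated exchanges can carry the second item far away. Reserving separate slots for every scale avoids both problems, at the price of a factor $\log\Delta$ in capacity.

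The \textsc{Move-Half} algorithm of~\cite{pushdown} halves an item's distance from the source by one interchange. We maintain a whole sequence of such interchanges for every item, and \emph{define} the placement as their product. The placement is then a function of the current interchanges, so no displacement accumulates over time.

Split the slots of every server into two \emph{layers}, numbered $0$ and $1$.

\begin{definition}[Level System]
A \emph{level system of stretch $S$} consists of sets $V_0\subseteq V_1\subseteq\dots\subseteq V_L=V$ and, for every level $i$, an injective map $a_i$ from $V_i$ to the slots of layer $i\bmod2$, such that $d(h_v,a_i(v))\le S\,2^i$ for all $v\in V_i$.
\end{definition}

The maps of different levels need not be coordinated. In particular, levels $i$ and $i+2$ may give the same slot to different items. A \emph{change at level $i$} is an item that, in one step, enters $V_i$, leaves $V_i$, or gets a new value of $a_i$.

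\begin{lemma}\label{lem:compose}
Suppose that a level system of stretch $S$ is given after every step, that $a_L$ never changes, and that initially every slot $a_i(v)$ lies at the initial host of $v$. Then the items can be kept in distinct slots of the two layers so that
\begin{enumerate}
\item[(i)] every $v\in V_i$ is within distance $4S\,2^i$ of its home, and every $v\in V_0$ is in slot $a_0(v)$;
\item[(ii)] every change at level $i$ causes adjustment cost $O(S\,2^i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i<L$. The pairs $\{a_i(v),a_{i+1}(v)\}$ for $v\in V_i$ are pairwise disjoint, because both maps are injective and they use different layers. Let $\tau_i$ be the permutation of slots that transposes these pairs and fixes all other slots. It moves each slot by at most $S2^i+S2^{i+1}=3S2^i$. We store item $v$ in slot
\[
(\tau_0\circ\tau_1\circ\dots\circ\tau_{L-1})(a_L(v)).
\]
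These slots are distinct. Initially every transposition stays within one server, so every item is at its initial host.

For $v\in V_i$, the permutations $\tau_{L-1},\dots,\tau_i$ carry $a_L(v)$ through $a_{L-1}(v)$, $a_{L-2}(v)$ and so on to $a_i(v)$. The remaining product $\pi_i=\tau_0\circ\dots\circ\tau_{i-1}$ moves any slot by at most $\sum_{k<i}3S2^k\le3S2^i$, and $\pi_0$ is the identity. This proves (i).

For (ii), update the permutations one after another. In each of them, first remove the obsolete transpositions and then add the new ones, one at a time. At every moment, $\tau_k$ is a product of disjoint transpositions of length at most $3S2^k$. Adding or removing $(x\ x')$ replaces $\tau_i$ by $(x\ x')\circ\tau_i$. Since
\[
\pi_i\circ(x\ x')=(\pi_i(x)\ \,\pi_i(x'))\circ\pi_i,
\]
the effect on the placement is one interchange, of the slots $\pi_i(x)$ and $\pi_i(x')$. Their distance is at most $9S2^i$. A change at level $i$ adds or removes at most two transpositions of $\tau_i$ and at most two of $\tau_{i-1}$.
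\end{proof}

\subsection{Maintaining a Single Level}

Fix integers $b\ge2$ and $\rho\ge1$, and put
\[
F=\lfloor\log n\rfloor+1,\qquad E=\lceil32F\ln n\rceil,\qquad \alpha=\lceil\log_b(2E)\rceil,\qquad R=3\alpha+2 .
\]
Note that $\alpha=O(\lambda)$. We call the items of the level \emph{clients}. In each step clients may arrive, depart, or move their homes. For a set $U$ of clients, $h(U)$ denotes the set of their homes.

\begin{lemma}\label{lem:level}
Suppose that the initial clients have distinct homes, and that after every step
\begin{equation}\label{eq:hall}
|U|\le2\,|B(h(U),\rho)|\qquad\text{for every set $U$ of clients.}
\end{equation}
Then a deterministic online rule can assign the clients to distinct slots, using $2b+1$ slots per server, so that every client is within distance $3R\rho$ of its home. The initial clients start at their homes. The rule makes $O(\alpha A+T/\rho)$ changes in total, where $A$ is the number of arrivals and departures and $T$ is the total distance moved by the homes of clients.
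\end{lemma}

Every server has $2b$ \emph{main} slots and one \emph{spare} slot. We fill the main slots by a local search. We then show that the clients left over have polylogarithmically many nearby servers each, which is enough room to put them into spare slots greedily.

\medskip
\noindent\textbf{Main slots.} A client is \emph{placed} if it has a main slot, and \emph{waiting} otherwise. Initial clients are placed at their homes, and new clients start out waiting. Define
\[
\Phi=\sum_{v\text{ placed}}d(h_v,\text{slot of }v)\ +\ 2\alpha\rho\cdot|\{v: v\text{ is waiting}\}| .
\]
There are two kinds of operations.
\begin{itemize}
\item A \emph{release} turns one placed client into a waiting client.
\item A \emph{shift} involves distinct clients $v_0,\dots,v_t$ with $t\ge0$, of which only $v_0$ is waiting. Each $v_k$ with $k<t$ takes the slot of $v_{k+1}$. The last client $v_t$ either takes a free main slot or waits.
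\end{itemize}
An operation that involves $q$ clients is \emph{profitable} if it lowers $\Phi$ by at least $q\rho$. In every step we apply profitable operations until none is left. This terminates because $\Phi\ge0$.

\begin{claim}\label{cl:expand}
When no operation is profitable, every placed client is within distance $R\rho$ of its home, and every set $U$ of waiting clients satisfies $|B(h(U),R\rho)|\ge E|U|$.
\end{claim}

\begin{proof}
A placed client at distance at least $(2\alpha+1)\rho$ from its home could be released profitably. This gives the first statement.

By \eqref{eq:hall} and Hall's theorem, we can map every client $v$ to a server $y(v)\in B(h_v,\rho)$ so that each server is used at most twice. A \emph{trail} of length $t$ is a sequence of distinct clients $v_0,\dots,v_t$ in which $v_0\in U$ and each $v_{k+1}$ is placed at server $y(v_k)$. For such a trail let $D=\sum_{k=1}^t d(h_{v_k},y(v_{k-1}))$, which is what $v_1,\dots,v_t$ contribute to $\Phi$.

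The shift along the trail in which $v_t$ waits lowers $\Phi$ by at least $D-t\rho$. It is not profitable, so $D<(2t+1)\rho$. By the triangle inequality,
\begin{equation}\label{eq:near}
d(h_{v_0},y(v_t))\le(t+1)\rho+D<(3t+2)\rho .
\end{equation}
Next suppose that $t<\alpha$ and that $y(v_t)$ has a free main slot. The shift in which $v_t$ takes this slot lowers $\Phi$ by at least $2\alpha\rho-(t+1)\rho\ge(t+1)\rho$, so it would be profitable. Hence all $2b$ main slots of $y(v_t)$ are occupied whenever $t<\alpha$.

Let $U_t$ be the set of last clients of trails of length at most $t$, so that $U_0=U$. Every client placed at a server of $y(U_t)$ belongs to $U_{t+1}$: it either extends the corresponding trail or already lies on it. For $t<\alpha$ we obtain
\[
|U_{t+1}|\ge2b\,|y(U_t)|\ge b\,|U_t| .
\]
Therefore $|y(U_\alpha)|\ge b^\alpha|U|/2\ge E|U|$. By \eqref{eq:near}, $y(U_\alpha)\subseteq B(h(U),R\rho)$.
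\end{proof}

\noindent\textbf{Spare slots.} Before the first request, we fix a coloring of the servers, and hence of the spare slots, with the following property.

\begin{claim}\label{cl:color}
The servers can be colored with $1,\dots,F$ so that, for every nonempty set $W$ of servers with $|B(W,2R\rho)|\ge E|W|$, each color occurs at least $|B(W,2R\rho)|/(2F)$ times in $B(W,2R\rho)$.
\end{claim}

\begin{proof}
Color the servers independently and uniformly. For one such set $W$ and one color, the expected count is $\mu=|B(W,2R\rho)|/F\ge32|W|\ln n$. By the Chernoff bound, the count is below $\mu/2$ with probability at most $e^{-\mu/8}\le n^{-4|W|}$. The total failure probability is at most $F\sum_{w\ge1}n^{w}n^{-4w}=F/(n^3-1)<1$.
\end{proof}

Spare slots can be \emph{marked}. To \emph{insert} a waiting client, record its current home as its \emph{anchor}, and call the ball of radius $2R\rho$ around the anchor its \emph{range}. Give the client an unmarked spare slot of the smallest possible color in its range, and mark that slot. When a client is \emph{deleted} from its spare slot, the mark stays. A mark is \emph{live} if its slot is occupied, and \emph{dead} otherwise.

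In every step, once the local search has finished, we do the following.
\begin{enumerate}
\item Delete from the spare slots every client that has departed, is now placed, or has its home more than $R\rho$ from its anchor.
\item If for some $f$ the colors $f,\dots,F$ together carry more dead marks than live marks, take the smallest such $f$. Remove all marks of these colors and \emph{evict} the clients in those slots.
\item Insert, one at a time, every waiting client that has no spare slot.
\end{enumerate}

\begin{claim}\label{cl:insert}
Every insertion finds an unmarked slot in the client's range.
\end{claim}

\begin{proof}
Two invariants hold throughout item~3.

First, if a client occupies a spare slot of color $f$, then all spare slots of smaller colors in its range are marked. This is true when the client is inserted, and item~2 removes such a mark only if it also evicts the client.

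Second, for every $f$, at least half of the marks with colors $f,\dots,F$ are live. Indeed, item~2 removes a suffix of colors in which dead marks are in the majority. Longer suffixes satisfied the condition before, so they still do, and the other suffixes are now empty. Insertions only add live marks.

Suppose that the insertion of $v$ fails. Let $M_f$ be the number of marks with color at least $f$, so that $M_{F+1}=0$. Fix $f\le F$. Let $U$ consist of $v$ and the clients in spare slots of colors above $f$, and let $W$ be the set of their anchors. By the second invariant, $|U|\ge M_{f+1}/2+1$.

All clients in $U$ are waiting, and their homes are within $R\rho$ of their anchors. Claim~\ref{cl:expand} gives $|B(W,2R\rho)|\ge E|U|\ge E|W|$. By Claim~\ref{cl:color}, their ranges contain at least $E|U|/(2F)\ge2|U|$ spare slots of color $f$. All of these slots are marked, by the first invariant and the failure of $v$. Hence
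\[
M_f\ge M_{f+1}+2|U|\ge2M_{f+1}+2 .
\]
This gives $M_1\ge2^F>n$, although there are only $n$ spare slots.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
After each step every client has a slot. Placed clients are within $R\rho$ of their homes, and waiting clients are within $2R\rho+R\rho$.

It remains to count changes. The potential $\Phi$ starts at zero. An arrival raises it by $2\alpha\rho$, a moving home raises it by at most the distance moved, and a departure does not raise it. Profitable operations therefore involve at most $2\alpha A+T/\rho$ clients in total, counted with multiplicity. A deletion caused by a distant anchor requires the home to have moved more than $R\rho$ since that anchor was set, so there are at most $T/\rho$ such deletions.

Together with the $A$ arrivals and departures, these events account for all changes except evictions. They also account for the creation of all dead marks. Item~2 evicts fewer clients than the number of dead marks that it removes, so evictions at most double the count.
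\end{proof}

\subsection{The \CAS\ Algorithm}

Let $L=\lfloor\log\Delta\rfloor+1$ and $V_i=\{v:r_v<2^i\}$ for $0\le i\le L$. Since radii are at most $\Delta$, we have $V_L=V$. Each of the two layers has $2b+1$ slots per server. The maps $a_i$ are as follows.
\begin{itemize}
\item The slot $a_L(v)$ is a fixed slot at the initial host of $v$.
\item For $0<i<L$, the map $a_i$ is maintained by Lemma~\ref{lem:level}, with clients $V_i$ and $\rho=2^i$. Condition~\eqref{eq:hall} holds because no set is crowded.
\item The slot $a_0(v)$ is any slot at distance zero from $h_v$. It is kept until $v$ leaves $V_0$ or its home moves a positive distance. Two slots per server suffice for this, since items of $V_0$ have radius zero and no set is crowded.
\end{itemize}
This is a level system of stretch $S=3R=O(\alpha)$. Algorithm~\ref{alg:cascade} summarizes one step.

\begin{algorithm}[ht]
\caption{\CAS\ upon request $(s,v)$}\label{alg:cascade}
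\begin{algorithmic}[1]
\STATE \textbf{access} $v$ from $s$ along a shortest path
\STATE update homes and radii by Algorithm~\ref{alg:radii}
\STATE update the set $V_i$ and the map $a_i$ at every level $i<L$
\STATE \textbf{interchange} slots as prescribed by Lemma~\ref{lem:compose}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:compose}(i), an item of radius zero is at distance zero from its home. An item of radius $r\ge1$ belongs to a level $i$ with $2^i\le2r$, so it is within $8Sr$ of its home. Each access ends a period of the requested item. By \eqref{eq:periods}, the total access cost is at most
\begin{equation}\label{eq:access}
\TR(\sigma)+8S\cdot\WS(\sigma).
\end{equation}

Let $A_i$ count the arrivals and departures at level $i$. Every item starts in $V_i$, so there are no more arrivals than departures. In a period with final radius $r$, the item departs from level $i$ at most once, and only if $2^i\le r$. These powers of two sum to at most $2r$. Hence
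\begin{equation}\label{eq:arrivals}
\sum_i2^iA_i\le4\,\WS(\sigma).
\end{equation}
Level $i<L$ makes $O(\alpha A_i+\TR(\sigma)/2^i)$ changes, by Lemma~\ref{lem:level} for $i>0$ and by construction for $i=0$. By Lemma~\ref{lem:compose}(ii), each change costs $O(\alpha2^i)$. Summing over the levels and adding \eqref{eq:access} gives
\[
\cost(\CAS(\sigma))=O\bigl(\alpha^2\,\WS(\sigma)+\alpha L\,\TR(\sigma)\bigr).
\]
Theorem~\ref{thm:ws} now yields the bound for arbitrary requests, with no additive constant. For private items $\TR(\sigma)\le n\Delta$, so the second term is bounded independently of $\sigma$.

(b) Give each of the $L+1$ levels its own layer of $2b+1$ slots per server. Level $i$ now maintains $a_i$, by the same rules as above, only for the items of $V_i\setminus V_{i-1}$, where $V_{-1}=\emptyset$. These items are stored directly in their slots $a_i(v)$. A requested item is treated as departing and arriving anew, so the homes of clients never move.

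During one period, an item arrives at level $i\ge1$ at most once, and only if its radius reaches $2^{i-1}$. Thus $\sum_{i\ge1}2^iA_i=O(\WS(\sigma))$. Level $i\ge1$ makes $O(\alpha A_i)$ changes. Route every moving item through its home, and through both its old and its new home if it was just requested. Then a change at level $i\ge1$ costs $O(\alpha2^i)$, a change at level $0$ is free, and the moves between homes cost $\TR(\sigma)$ in total. The bound \eqref{eq:access} still holds. The total cost is $O(\alpha^2\WS(\sigma)+\TR(\sigma))$, and Theorem~\ref{thm:ws} applies.
\end{proof}

\section{Dynamic Optimality with Constant Capacity}\label{sec:const}

The factor $\alpha^2$ comes entirely from Lemma~\ref{lem:level}. It disappears on networks with sparse covers~\cite{covers}.

\begin{definition}[Cover]
A network has \emph{$(\beta,\gamma)$-covers} if for every integer $\rho\ge1$ there is a family of sets of servers, called \emph{clusters}, such that each cluster has diameter at most $\beta\rho$, each server lies in at most $\gamma$ clusters, and each ball of radius $\rho$ is contained in some cluster.
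\end{definition}

\begin{lemma}\label{lem:cover}
Suppose that the network has $(\beta,\gamma)$-covers, that homes of clients do not move, and that \eqref{eq:hall} holds after every step. With $2\gamma$ slots per server, every arriving client can be given a slot within distance $\beta\rho$ of its home, which it keeps until it departs.
\end{lemma}

\begin{proof}
Each cluster $Q$ owns two slots at each of its servers. In every step, process the departures first. An arriving client $v$ picks a cluster $Q\supseteq B(h_v,\rho)$ and takes a free slot owned by $Q$. By \eqref{eq:hall}, at most $2|Q|$ of the clients present after the step have picked $Q$, so such a slot exists.
\end{proof}

Every tree with unit link lengths has $(8,2)$-covers. Root the tree. For every server $u$ whose depth is a multiple of $2\rho$, form a cluster of $u$ and its descendants at distance less than $4\rho$. A ball of radius $\rho$ consists of its topmost server $z$ and descendants of $z$ at most $2\rho$ levels below it. It therefore lies in the cluster of the nearest such $u$ at or above $z$. Applying this construction to each coordinate gives $(4k,2^k)$-covers for the $k$-dimensional grid.

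For networks that exclude a fixed minor, we use the theorem of Abraham, Gavoille, Malkhi and Wieder~\cite{agmw}: such networks have $(\beta,\gamma)$-covers with $\beta$ and $\gamma$ depending only on the excluded minor.

\begin{proof}[Proof of Theorem~\ref{thm:const}(b)]
Run \CAS\ with Lemma~\ref{lem:cover} in place of Lemma~\ref{lem:level}, starting every item in a slot at its own host. Treat a move of a home as a departure followed by an arrival. For private items this happens at most $n$ times per level, which contributes only an additive constant. The stretch is $O(\beta)$ and the capacity is $4\gamma$. By \eqref{eq:access}, \eqref{eq:arrivals} and Lemma~\ref{lem:compose}, the cost is $O(\beta\,\WS(\sigma))$ plus a term independent of $\sigma$. Now apply Theorem~\ref{thm:ws}.
\end{proof}

For arbitrary requests, we must also avoid paying for the travel at every level. In the complete binary tree this is possible because an item whose home is far above the leaves can use the many servers below that home.

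\begin{proof}[Proof of Theorem~\ref{thm:const}(a)]
Let $H$ be the height of the tree and $\hgt(x)$ the height of server $x$, with leaves at height zero. We first maintain a \emph{parking slot} for every item, and then decide when the item uses it.

\emph{Scales.} Put $m_v=r_v+\hgt(h_v)+1$. The total variation of all these numbers is at most $2\WS(\sigma)+\TR(\sigma)$. Maintain a power of two $k_v$ with $m_v\le k_v\le8m_v$. Initially, and after any step in which this condition fails, set $k_v$ to the power of two in $[2m_v,4m_v)$. A reset from $k$ to $k'$ happens only after $m_v$ has doubled or halved, and $k+k'$ is then at most twelve times the change in $m_v$ since $k_v$ was last set. So the sum of $k+k'$ over all resets is $O(\WS(\sigma)+\TR(\sigma))$.

\emph{Parking slots.} Use the levels $V_i=\{v:k_v\le2^i\}$, where $L$ is the least integer with $2^L\ge8(3H+1)$. As before, $a_L(v)$ is fixed at the initial host. For $i<L$, consider the disjoint subtrees whose roots have height $\min\{2^{i+1},H\}$. If $v\in V_i$, then $r_v+\hgt(h_v)<2^i$, so its ball $B(h_v,r_v)$ lies inside one such subtree $Q$. Since no set is crowded, at most $2|Q|$ items of $V_i$ have their home in $Q$. Two slots per server therefore suffice to choose $a_i(v)$ in $Q$. We start with a slot at the initial host, and keep each slot while $v\in V_i$ and $h_v\in Q$.

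This level system has stretch $4$. Lemma~\ref{lem:compose} gives every item a parking slot within distance $16k_v$ of its home, using four slots per server. A reset from $k$ to $k'$ causes changes only at levels with $2^i<\max\{k,k'\}$, at total cost $O(k+k')$. Any other change at level $i$ occurs because a home of height below $2^i$ moves to such a home in another subtree, which is a distance of at least $2^{i+1}$. A move of length $\delta$ thus costs $O(\delta)$ over all levels. Altogether, the parking slots travel a distance of $O(\WS(\sigma)+\TR(\sigma))$.

\emph{Actual positions.} An item of radius zero is stored at its home, which takes two more slots per server. Otherwise, let $\rho=2^j$ satisfy $\rho/2\le r_v<\rho$. If $k_v\le48\rho$, the item is stored in its parking slot.

If $k_v>48\rho$, then $m_v>6\rho$ and hence $\hgt(h_v)>5\rho$. For each $j$, we manage these items by a separate instance of Lemma~\ref{lem:cover} with the tree cover above. A requested item is treated as departing, and as arriving anew if it still qualifies. The instance assigns $v$ to one of four slots at some server $x$. A cluster spans fewer than $4\rho$ levels, so $\hgt(x)>\rho\ge j+1$. We store $v$ in the corresponding slot at the descendant of $x$ that is reached by one right step followed by $j$ left steps. This descendant determines both $j$ and $x$. All instances together therefore need four slots per server, and the total capacity is ten.

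\emph{Cost.} In every case the item is within distance $O(r_v)$ of its home. The access cost is thus $O(\WS(\sigma)+\TR(\sigma))$. Within one period, the values of $r_v$ and $k_v$ at the ends of steps do not decrease. For each value of $\rho$, the item therefore switches between the places described above $O(1)$ times, at cost $O(\rho)$ each. A period with final radius $r$ costs $O(r)$, including the return to the home at its end. The remaining moves follow a parking slot or lead from an old home to a new one. By \eqref{eq:periods}, the total cost is $O(\WS(\sigma)+\TR(\sigma))$, and Theorem~\ref{thm:ws} completes the proof.
\end{proof}

\section{Related Work}\label{sec:rel}

\noindent\textbf{Single-Source Networks.}
On a path with one source at its end, the problem is list update~\cite{st}. The complete binary tree was introduced in~\cite{pushdown}, from which we take the plan of matching a working set bound and the idea of halving distances by interchanges. Avin et al.~\cite{rotor} later obtained ratios of $12$ deterministically and $16$ with randomization. These results need no spare capacity. Memory hierarchies with general access costs are another single-source setting~\cite{hmm,cn}. The growth of radii in Algorithm~\ref{alg:radii} is in the spirit of primal-dual caching rules such as Young's~\cite{young}.

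\medskip
\noindent\textbf{File Migration and Distributed Paging.}
With unlimited memory the items do not interact, and constant ratios are known on every network~\cite{westbrook,bbm}. Albers and Koga~\cite{ak} studied limited memories, and obtained constant ratios for direct-mapped memories on particular topologies. The closest results to Theorem~\ref{thm:main} are those for general networks. Awerbuch, Bartal and Fiat~\cite{abf} achieve polylogarithmic overhead in both memory and communication, in a model that also allows copies. Bartal~\cite{bartal} uses random tree embeddings to obtain a randomized polylogarithmic ratio for the single-copy problem without extra memory. We are not aware of an earlier sublogarithmic ratio with sublogarithmic capacity in either of our two general settings. When read-only copies are allowed, Li et al.~\cite{li} show that a constant ratio in a cache hierarchy requires a capacity factor linear in its depth. In the single-copy model, Lemma~\ref{lem:compose} lets all scales share two layers.

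\medskip
\noindent\textbf{Online Transportation and Dynamic Assignment.}
If clients only arrive, a constant factor in capacity gives a constant-competitive assignment in any metric~\cite{kp,aap}. Those analyses follow paths that alternate between the online assignment and a reference assignment, as we do in Claim~\ref{cl:expand}. Gupta, Krishnaswamy and Sandeep~\cite{gks} handle departures through tree embeddings, with logarithmic losses. Phillips and Westbrook~\cite{pw} maintain an assignment with logarithmic load and constant amortized reassignment, and our lazily cleaned spare slots follow their approach. Bhattacharya et al.~\cite{bbls} compare the number of reassignments with the offline optimum, again with logarithmic factors.

When each client has two admissible servers, the assignment problem is dynamic edge orientation~\cite{bf}. Its logarithmic recourse bound was recently improved~\cite{hw,iterated}, and constant recourse at constant load was shown to be impossible~\cite{superconstant}. Our clients may have many admissible servers and may exceed their radii, so neither the upper nor the lower bounds transfer directly.

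\medskip
\noindent\textbf{Requests Between Two Items.}
Our sources are stationary. When both endpoints of a request can migrate and servers have capacity one, the ratio is $\Omega(\log n)$ already on a line~\cite{olver,linear}, while tight constant ratios are known on stars~\cite{star}. Our theorems do not address that model.

\section{Conclusion}\label{sec:concl}

With spare capacity, the working set approach to self-adjusting networks needs neither a tree nor a single source. Ten slots per server give a ratio of $O((\log\log n)^2)$ for private items on any network, and for arbitrary requests on any network of polylogarithmic diameter. In both settings, $O(\log^\varepsilon n)$ slots give dynamic optimality.

The main open question is whether constant capacity allows a constant ratio on every network. It would also be interesting to remove the term $\lambda\log\Delta$ from Theorem~\ref{thm:main}(a), to lower the capacity to two, and to find a decentralized version of \CAS.

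\appendix
\section*{Appendix}

\section{Spare Capacity Is Necessary}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let the tree have unit link lengths and height $H\ge6$, and put $h=\lfloor H/2\rfloor$. Let $X$ be the left subtree of the root. Call the $2^{h-1}$ subtrees of $X$ rooted at depth $h$ \emph{blocks}. Every server of $X$ is the source of one private item, and the root of every block is the source of an additional private item. No other item is requested.

At capacity one, at least $2^{h-1}$ of these items are stored outside $X$. Only $2^{h-2}$ servers outside $X$ have depth at most $h-2$. Some item is therefore always at distance at least $h$ from its source, and the adversary requests such an item. The online algorithm pays at least $h$ per request.

Now consider the following random static placement. Start with every server of $X$ holding its own first item. In each block, choose a uniformly random server $z$ and send its item to a server outside $X$. Move the items on the path from the block's root to $z$ one step down that path, and put the additional item at the block's root.

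An item leaves $X$ with probability at most $1/(2^{h+1}-1)$, and otherwise stays within distance one of its source. Its expected distance from its source is at most $1+(4h+2)/(2^{h+1}-1)\le2$. Hence some static placement serves the adversary's sequence at an average cost of at most $2$, after a setup cost of $O(n\log n)$. On long sequences the ratio tends to at least $h/2=\Omega(\log n)$.
\end{proof}

The bound does not rely on free accesses. If every access is charged one extra unit, the same proof gives a ratio of at least $(h+1)/3$.

\section{Expensive Migrations}

In the classical file migration model, moving an item costs $D\ge1$ times the distance. All our upper bounds carry over to randomized algorithms against an oblivious adversary, with the same capacities and ratios for every $D$. The reduction is the usual coin-flipping argument~\cite{westbrook}.

Serve every request from the current placement, and pass it to our algorithm independently with probability $1/D$. Let $\sigma'$ be the subsequence that is passed on. The coin for a request is independent of the placement in which that request is served. The expected total cost is therefore $D$ times the expected cost of our algorithm on $\sigma'$, measured as in Section~\ref{sec:model}.

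On the other hand, following the optimal schedule for $\sigma$ serves $\sigma'$ at an expected cost of $1/D$ times that of the schedule, again measured as in Section~\ref{sec:model}. A $\kappa$-competitive algorithm for $D=1$ thus gives a $\kappa$-competitive randomized algorithm for every $D$.

\end{document}
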